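\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\sg}{\Sigma}
\newcommand{\bfX}{{\bf X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks

\title{Optimal Bayesian inference for sparse and stable covariance matrices via beta-mixture priors when $p\gg n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

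\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the screened beta-mixture posterior for a Gaussian covariance matrix when the dimension $p$ may be exponentially larger than the sample size $n$. Let $\delta=\{\log(n\vee p)/n\}^{1/2}$. We assume that the rows of the true matrix are approximately $d$-sparse, that $d\delta$ is below a small constant, and that a stability condition holds. Stability covers well-conditioned banded and spatial matrices in an unknown order, and their small $\ell_1$ perturbations. We prove that the posterior converges at the minimax rates $\delta$ entrywise and $d\delta$ in the spectral and matrix $\ell_1$ norms. Neither a beta-min condition nor a truncation of eigenvalues is needed, although the likelihood can be unbounded. Any screening threshold of order at most $\delta$ is allowed, including zero, provided that either the threshold is at least $6\delta$ or the global scale is a sufficiently large negative power of $n\vee p$. Under a beta-min condition the posterior also recovers the support. If in addition $d\log(n\vee p)=o(\sqrt n)$, its credible intervals for the nonzero entries are asymptotically valid and as efficient as if the support were known.
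\end{abstract}

\section{Introduction}\label{sec:intro}

Let the rows of the data matrix $\bfX=(X_1,\ldots,X_n)^T$ follow the model
\begin{equation}\label{model}
X_i\mid\sg\ \stackrel{iid}{\sim}\ N_p(0,\sg),\qquad i=1,\ldots,n,
\end{equation}
where $n\ge2$ and each row of $\sg$ has only a few entries of appreciable size. We ask whether the posterior under a sparsity prior can be trusted when $p$ is much larger than $n$.

The frequentist theory for this regime is well developed. Thresholding the sample covariance is consistent in the spectral norm under conditions that involve $p$ only through $\log p$ \citep{bickel2008,cailiu2011}, and \cite{caizhou2012} determined the minimax rate.

On the Bayesian side, \cite{wang2015} used spike and slab priors for the entries of $\sg$, and \cite{ljl2021} used a continuous shrinkage prior called the beta-mixture prior. \cite{ljll2022} introduced the screened beta-mixture (SBM) prior, which first sets to zero the entries with small sample correlations. Their aim was inference for large $p$ and small $n$, and their experiments include such cases. However, their convergence theorem requires $p=o(n)$. It also requires a beta-min condition and a truncation of eigenvalues that is omitted in practice, and it concerns only the Frobenius norm. As \cite{ljl2021} explain, the restriction on $p$ is inherent in a direct use of the general theory of \cite{ggv2000}.

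Bayesian results that allow $p>n$ have been obtained for other structures. These include factor and spiked models \citep{pati2014,gaozhou2015,xie2024} and bandable precision matrices with a known ordering \citep{bg2014}. For sparse covariance matrices, \cite{leelee2021} attained the minimax spectral rate by thresholding draws from an inverse-Wishart posterior. The resulting distribution is not the posterior under a sparsity prior, and it does not use the zeros to improve the estimates of the other entries. The Bernstein--von Mises theorems for covariance matrices of \cite{gaozhou2016} and \cite{sarkar2023} require $p$ to grow more slowly than $n$.

There are three obstacles to analyzing the SBM posterior when $p>n$. First, the Frobenius error does not tend to zero, so it cannot be used to localize the posterior. Second, the log-likelihood is not concave. It is even almost surely unbounded when the retained entries form a connected graph \citep{drton2019}. Third, the same data select the model and fit it, and the selected model is wrong whenever a weak entry is discarded.

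In this paper, we overcome these obstacles for row-sparse matrices that satisfy a stability condition on the Fisher information. Provided that either the screening or the shrinkage is strong enough, the SBM posterior attains the minimax rates in the entrywise, spectral and matrix $\ell_1$ norms (Theorem \ref{thm:rate}). The dimension enters only through $\log p$, and no beta-min condition or eigenvalue truncation is used. The theorem includes the unscreened beta-mixture prior with a sufficiently small global scale. To our knowledge, it is the first such result for a posterior under an entrywise sparsity prior on $\sg$.

Under a beta-min condition and slightly stronger sparsity, we also prove a Bernstein--von Mises theorem for every nonzero entry (Theorem \ref{thm:bvm}). The limiting variance is the information bound for known support, which can be strictly smaller than the variance of a thresholding estimator. Finally, under the beta-min condition and conservative screening, the posterior is close to a log-concave distribution (Theorem \ref{thm:comp}).

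Section \ref{sec:prior} describes the prior and the stability condition. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their scope. All proofs are in the appendices.

\section{Sparse Covariance Matrix Estimation}\label{sec:prior}

\subsection{Notation}

Throughout, $m=n\vee p$, $\delta=(\log m/n)^{1/2}$, $[p]=\{1,\ldots,p\}$ and $S=\bfX^T\bfX/n$. The true covariance is $\sg_0=(\sigma_{0,jk})$, with inverse $\Omega_0$ and correlations $\rho_{0,jk}$.

For a matrix $A$ with columns $A_j$, we write $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm and $\|A\|_{\max}$ for the largest absolute entry. Further, $\|A\|_1$ is the largest absolute row or column sum, $|A|_1$ is the sum of all absolute entries, and $\ip{A}{A'}=\tr(A^TA')$. Note that $\|A\|\le\|A\|_1$. Multiplication by $A$ on either side increases each of these five norms by a factor of at most $\|A\|_1$.

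A \emph{pair} is an unordered pair $e=\{j,k\}$, with $j=k$ allowed. For a set $H$ of pairs, $P_HA$ keeps the entries of $A$ in $H$ and sets the others to zero. The space of symmetric matrices supported on $H$ is $\bbS_H$.

\subsection{Screened beta-mixture posterior}

Let $\hat\rho_{jk}=S_{jk}/(S_{jj}S_{kk})^{1/2}$. For a nonrandom threshold $r\ge0$, let $\hat G$ consist of the diagonal pairs and the pairs with $|\hat\rho_{jk}|>r$. Under the unconstrained prior $\pi^u_r$, the entries outside $\hat G$ are zero. Those in $\hat G$ are independent, with
\[
\sigma_{jj}\sim{\rm Exp}(\text{rate }1/2),\qquad
\sigma_{jk}\mid\psi_{jk}\sim N\Big(0,\frac{\psi_{jk}}{1-\psi_{jk}}\tau^2\Big),\quad
\psi_{jk}\sim{\rm Beta}\Big(\frac12,\frac12\Big)\quad(j<k).
\]
Thus each retained off-diagonal entry has the horseshoe prior with global scale $\tau$ \citep{carvalho2010}. These are the shape and rate parameters recommended by \cite{ljll2022}.

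Let $\calU(\epsilon)$ be the set of symmetric matrices with eigenvalues in $(\epsilon,1/\epsilon)$, so that $\calU(0)$ is the whole positive definite cone. With $f_\sg$ denoting the Gaussian likelihood, the SBM posterior is
\begin{equation}\label{post}
\pi_r(d\sg\mid\bfX)=Z^{-1}f_\sg(\bfX)\,I\{\sg\in\calU(\epsilon)\}\,\pi_r^u(d\sg).
\end{equation}
The constant $Z$ is almost surely finite, since it is bounded by a sum of finitely many marginal densities. The choice $r=0$ gives the beta-mixture posterior of \cite{ljl2021}.

\subsection{Stable covariance matrices}

The likelihood couples the entries of $\sg$, so an error in one entry affects the fit of the others. The following condition bounds this effect.

Let $M\ge1$. We call a positive definite matrix $\sg_0$ \emph{$M$-stable} if $\|\sg_0\|_1\le M$ and, for every nonempty $V\subseteq[p]$, the matrix $\Omega=(\sg_{0,VV})^{-1}$ satisfies $\|\Omega\|_1\le M$ and
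\begin{equation}\label{stable}
\|\Delta\|_\star\le M\big\{\|P_H(\Omega\Delta\Omega)\|_\star+\|P_{H^c}\Delta\|_\star\big\},\qquad \star\in\{\max,1\},
\end{equation}
for all symmetric $\Delta$ indexed by $V$ and all sets $H$ of pairs in $V$.

The map $\Delta\mapsto\Omega\Delta\Omega$ is twice the Fisher information. Hence \eqref{stable} bounds the error by the linearized score of the fitted entries plus the error in the omitted entries. \cite{ravikumar2011} use a related bound on an inverse Hessian for the graphical lasso, together with an irrepresentability condition that is not needed here.

\begin{proposition}\label{prop:stable}
(i) The identity is $1$-stable. If $\sg_0$ is $M$-stable and $\sg_1$ is symmetric with $\|\sg_1-\sg_0\|_1\le1/(12M^4)$, then $\sg_1$ is $2M$-stable.

(ii) Let $\kappa\ge1$ and $\alpha\ge0$. Suppose that the eigenvalues of $\sg_0$ lie in $[1/\kappa,\kappa]$, and that some metric $\varrho$ on $[p]$ satisfies, for all $j$ and all $t\ge0$,
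\[
|\{k:\varrho(j,k)\le t\}|\le\kappa(1+t)^\alpha,\qquad
\sum_k|\sigma_{0,jk}|\{1+\varrho(j,k)\}^{2\alpha+2}\le\kappa .
\]
Then $\sg_0$ is $M$-stable, with $M$ depending only on $\kappa$ and $\alpha$.
\end{proposition}

Part (ii) covers matrices of bounded bandwidth, block diagonal matrices with bounded blocks, and short-range covariances on lattices. Their condition number can be any constant, and the metric is not known to the procedure. Part (i) allows further entries on an arbitrary graph, whose degree may grow with $n$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Posterior convergence rate}

Fix $M\ge1$ and $a\ge6$. We use the following conditions, in which the constants $b_0$ and $c_0$ are supplied by Theorem \ref{thm:rate}.

\begin{enumerate}
\item[\bf (A1)] $\sg_0$ is $M$-stable, and $\max_j\sum_k\min(|\sigma_{0,jk}|/\delta,1)\le d$ for some $d\ge1$ with $d\delta\le c_0$.
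\item[\bf (A2)] $0\le\epsilon\le1/(2M)$, $0\le r\le a\delta$ and $\tau=m^{-b}$ with $0\le b\le a$. Moreover, $r\ge6\delta$ or $b\ge b_0$.
\end{enumerate}

Condition (A1) measures sparsity by the capped $\ell_1$ norm, as in \cite{ren2015}. The bound holds if each row has at most $d$ nonzero entries, and it allows entries of any size near the detection level $\delta$. Condition (A2) asks that spurious entries be controlled either by screening or by shrinkage.

\begin{theorem}[Convergence rate]\label{thm:rate}
There exist $b_0$, depending only on $M$, and $c_0,K_0>0$, depending only on $(M,a)$, with the following property. Under model \eqref{model} and conditions (A1) and (A2), the set
\[
\calK=\big\{\sg:\ \|\sg-\sg_0\|_{\max}\le K_0\delta,\ \ \|\sg-\sg_0\|_1\le K_0d\delta\big\}
\]
satisfies
\[
\bbE_0\,\pi_r(\sg\notin\calK\mid\bfX)\le K_0m^{-2}.
\]
The posterior mean lies in $\calK$ with $\bbP_0$-probability at least $1-K_0m^{-2}$.
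\end{theorem}

On $\calK$ we also have $\|\sg-\sg_0\|\le K_0d\delta$ and $\|\sg-\sg_0\|_F^2\le K_0^2pd\delta^2$. In particular, the posterior is consistent in the spectral norm whenever $d^2\log m=o(n)$.

For example, take $r=6\delta$ together with the practical choices $\epsilon=0$ and $\tau=\sqrt{\log p}/(p\sqrt n)$ of \cite{ljll2022}. This satisfies (A2) for $p\ge2$ and uses neither $d$ nor $M$.

The rates are minimax. Let $0\le q<1$, $p\ge n^\beta$ with $\beta>1$, and $3\le s\lesssim n^{(1-q)/2}(\log p)^{-(3-q)/2}$. Consider the matrices whose columns, without the diagonal, lie in the weak $\ell_q$ ball of radius $s$. For $q=0$, this means at most $s$ nonzero off-diagonal entries per column. We may take $d=1+s\delta^{-q}/(1-q)$, so Theorem \ref{thm:rate} gives the rate $s\delta^{1-q}$ over the $M$-stable members of this class.

\citet[Theorem 2]{caizhou2012} prove a spectral norm lower bound of the same order. They use a finite family of matrices that tend to $I_p$ in $\|\cdot\|_1$; see their equations (19)--(22). By Proposition \ref{prop:stable}(i), the lower bound therefore holds within the $M$-stable class for every $M\ge2$. Distinct members of that family are separated by a multiple of $\delta$ in $\|\cdot\|_{\max}$ and cannot be identified consistently. Hence the entrywise rate is optimal as well.

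The proof has two parts. Near $\sg_0$, we replace each matrix by an accurate one, obtained from an $\ell_0$-penalized quadratic problem. The gain in posterior weight exceeds the cost of listing the changed entries. This is a Peierls-type argument, related in spirit to the comparison of parameter sets in \cite{hrs2015}.

Away from $\sg_0$, we remove the variables whose rows have large errors. We then apply the testing and prior mass argument of \cite{ggv2000} to their data, conditionally on the remaining variables. The likelihood is integrated over the removed data, so its singularities are harmless. A diagonal scaling in the manner of \cite{sinkhorn1964} provides a test that is valid for all positive definite alternatives.

\subsection{Selection consistency and Bernstein--von Mises theorem}

Let $G_0=\{\{j,k\}:|\rho_{0,jk}|>\delta/2\}$, which includes the diagonal. For the remaining results we add a beta-min condition, under which $G_0$ is the support of $\sg_0$.

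\begin{enumerate}
\item[\bf (A3)] Every nonzero entry of $\sg_0$ is at least $K'\delta$ in absolute value, where $K'$ is a sufficiently large constant depending only on $(M,a)$.
\end{enumerate}

Define $\calJ A=P_{G_0}(\Omega_0A\Omega_0)$ on $\bbS_{G_0}$. Let $E_{jk}$ be the symmetric matrix such that $\ip{E_{jk}}{A}=A_{jk}$ for all symmetric $A$, and put
\[
\hat\sg=(\hat\sigma_{jk})=\calJ^{-1}P_{G_0}(\Omega_0S\Omega_0),\qquad
v_{jk}=2\ip{E_{jk}}{\calJ^{-1}E_{jk}},\quad\{j,k\}\in G_0 .
\]
The Fisher information of the model with known support is $\calJ/2$. Thus $v_{jk}/n$ is the Cram\'er--Rao bound for $\sigma_{jk}$ in that model.

\begin{theorem}[Selection and efficiency]\label{thm:bvm}
Under model \eqref{model} and (A1)--(A3), the following hold with a constant $K$ depending only on $(M,a)$.

(i) $\bbE_0\,\pi_r\big(\{e:|\sigma_e|>m^{-20}\}\ne G_0\mid\bfX\big)\le Km^{-2}$.

(ii) For $\{j,k\}\in G_0$, let $\Pi_{jk}$ be the posterior law of $(n/v_{jk})^{1/2}(\sigma_{jk}-\hat\sigma_{jk})$. Then
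\[
\bbE_0\|\Pi_{jk}-N(0,1)\|_{\rm TV}\le K\Big(\frac{d\log m}{\sqrt n}+\frac1{\sqrt{\log m}}\Big).
\]

(iii) If $n\to\infty$ and $d\log m=o(\sqrt n)$, the frequentist coverage of the equal-tailed credible interval for $\sigma_{jk}$ tends to its nominal level, uniformly over $\{j,k\}\in G_0$.
\end{theorem}

To compare with thresholding, note that
\[
v_{jk}/2=\max_{A\in\bbS_{G_0}}\{2\ip{E_{jk}}{A}-\ip{A}{\Omega_0A\Omega_0}\}.
\]
Without the support constraint, the unique maximizer is $\sg_0E_{jk}\sg_0$. Therefore
\[
v_{jk}\le\sigma_{0,jj}\sigma_{0,kk}+\sigma_{0,jk}^2=n\operatorname{Var}_0(S_{jk}),
\]
with equality only if $\sg_0E_{jk}\sg_0\in\bbS_{G_0}$. For instance, if $G_0$ is the tridiagonal pattern, the inequality is strict for all pairs in $G_0$ with $1<j\le k<p$. Hard thresholding returns $S_{jk}$ for a large entry, so in such cases the posterior gives shorter valid intervals.

\subsection{Posterior computation}

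\begin{theorem}[Log-concave approximation]\label{thm:comp}
Assume model \eqref{model}, (A1)--(A3) and $r\ge6\delta$. Define the cube
\[
\mathcal Q=\{\sg\in\bbS_{\hat G}:\|\sg-P_{\hat G}S\|_{\max}\le(K_0+5M)\delta\}.
\]
Then $\bbE_0\,\pi_r(\mathcal Q^c\mid\bfX)\le(K_0+4)m^{-2}$. With probability at least $1-4m^{-2}$, we have $\mathcal Q\subset\calU(\epsilon)$, and the Hessian of the negative log posterior density has eigenvalues in $[cn,Cn]$ throughout $\mathcal Q$. Here $c,C>0$ depend only on $M$.
\end{theorem}

Polynomial-time samplers for log-concave densities, such as those of \cite{lv2007}, therefore apply to the restriction of the posterior to $\mathcal Q$. This restriction differs from \eqref{post} by $O(m^{-2})$ in expected total variation.

\section{Discussion}\label{sec:disc}

For stable and row-sparse covariance matrices, the SBM posterior is optimal in the regime $p\gg n$ for which it was designed. When the nonzero entries are detectable, it also uses the zeros efficiently.

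The results have some limits. Stability is an assumption that thresholding does not need. It excludes, for example, matrices whose $\ell_1$ norm grows, and we make no claim without it. For this reason Theorem \ref{thm:rate} does not contain the Frobenius norm theorem of \cite{ljll2022} for $p=o(n)$. The exponent $b_0$ is large and has not been optimized, so we do not cover a liberal threshold $r<6\delta$ combined with the global scale used in their experiments. Finally, Theorem \ref{thm:comp} does not bound the mixing time of their block Gibbs sampler.

\appendix
\section*{Appendix A. Proof of main results}

\noindent{\bf Conventions}. Constants $C,c>0$ depend only on $M$, and constants $K$ depend only on $(M,a)$. They may change from line to line. We choose $c_0$ last. Since $d\ge1$, a small $c_0$ also makes $\delta$ small and $m$ large. Put
\[
\eta=m^{-20},\qquad \Xi=S-\sg_0,\qquad\Delta=\sg-\sg_0,\qquad\Delta'=\sg'-\sg_0,
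\]
where $\sg_0$ is restricted to the index set of $\sg$ or $\sg'$. The eigenvalues of $\sg_0$ lie in $[1/M,M]$. By (A1), each index belongs to at most $2Md$ pairs of $G_0$, and
\begin{equation}\label{offG}
\|P_{G_0^c}\sg_0\|_{\max}\le M\delta/2,\qquad\|P_{G_0^c}\sg_0\|_1\le Md\delta .
\end{equation}

Let $\calA$ be the event that
\[
|\Xi_{jk}|\le5\delta(\sigma_{0,jj}\sigma_{0,kk})^{1/2}\ \text{ for all }j,k,\qquad
\big||\hat\rho_{jk}|-r\big|>m^{-5}\ \text{ for all }j\ne k.
\]
By Lemma \ref{lem:event}, $\bbP_0(\calA^c)\le4m^{-2}$. On $\calA$, we have $\|\Xi\|_{\max}\le5M\delta$, and $|\sigma_{0,e}|\le K\delta$ for $e\notin\hat G$. Also $|\hat\rho_e|\le5.5\delta/(1-5\delta)<6\delta$ for $e\notin G_0$. Hence, on $\calA$, a pair outside $G_0$ can be retained only if $b\ge b_0$.

The \emph{extra pairs} of $\sg$ are $N(\sg)=\{e\notin G_0:|\sigma_e|>\eta\}$. Let $D_j(\sg)$ be the number of extra pairs containing $j$, and $N_B(\sg)$ the number meeting a set $B$.

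For $V\subseteq[p]$, let $\bfX_V$ be the corresponding columns of $\bfX$. Call $\bfX_V$ \emph{admissible} if it can be completed to a data matrix in $\calA$. Let $\pi_V$ be the law of $\sg_{VV}$ under $\pi_r^u$. It depends on the data only through $\bfX_V$.

Let $\gamma\le1/(4M)$ and $K_1\ge M$ be the constants of Lemma \ref{lem:local}. Let $\Delta^\sharp$ keep the entries of $\Delta$ that exceed $2K_1\delta$ in absolute value. By \eqref{offG}, it is supported on $G_0\cup N(\sg)$. For symmetric matrices indexed by $V$, define
\begin{gather*}
\calR_V=\{\sg:\|\Delta\|_1\le\gamma\},\qquad
\calK_V=\{\sg:\|\Delta\|_{\max}\le K_1\delta,\ \|\Delta\|_1\le K_1d\delta\},\\
Z_V=\int_{\calK_V}f_\sg(\bfX_V)\,\pi_V(d\sg),\qquad
\calE_V(\sg)=\|\Delta^\sharp\|_F^2+\delta^2\sum_{j\in V}\{D_j(\sg)-K_1d\}_+ .
\end{gather*}
We set $Z_\emptyset=1$ and $\calE_\emptyset=0$. Matrices in $\calR_V$ have eigenvalues in $(1/(2M),2M)$ and satisfy $\|\sg^{-1}\|_1\le2M$.

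\medskip\noindent{\bf A scaled measure of error}. Let $L$ be an integer to be chosen below, and put $h_l=2^ld\delta^2$ for $1\le l\le L$. For a symmetric $p\times p$ matrix $\sg$, let
\[
x_j=\delta^2\{D_j(\sg)-K_1d\}_+,\qquad J=\{j:x_j\le h_L\}.
\]
Let $u$ be the minimizer of least norm, over $[0,\infty)^J$, of the convex and coercive function
\[
\sum_{j,k\in J}(\Delta^\sharp_{jk})^2e^{-u_j-u_k}+2h_L\sum_{j\in J}u_j .
\]
Set $\phi_j=e^{-u_j/2}$ for $j\in J$ and $\phi_j=0$ otherwise. Put $\Phi={\rm diag}(\phi_j)$ and $T=\Phi\Delta^\sharp\Phi$. The first-order conditions give $|T_j|_2^2\le h_L$, with equality if $u_j>0$. Define
\[
\calE(\sg)=\sum_j(|T_j|_2^2+x_j),\qquad B_l(\sg)=\{j:|T_j|_2^2+x_j\ge h_l\}.
\]
Then
\begin{equation}\label{scales}
\{j:\phi_j<1\}\subseteq B_L(\sg)\subseteq B_l(\sg),\qquad\sum_{l=1}^Lh_l|B_l(\sg)|\le2\calE(\sg).
\end{equation}
These objects are unchanged if entries outside $G_0\cup N(\sg)$ are varied within $[-\eta,\eta]$. We also note from \eqref{offG} that
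\begin{equation}\label{smallpart}
\|\Delta-\Delta^\sharp\|_{\max}\le2K_1\delta,\qquad|(\Delta-\Delta^\sharp)_j|_1\le K\delta\{d+D_j(\sg)\}.
\end{equation}

\medskip\noindent{\bf Proof of Theorem \ref{thm:rate}}. Fix $c_*=c_*(M)\le1/2$ small enough for Lemmas \ref{lem:local} and \ref{lem:test}. Fix $l$ and $B\subseteq[p]$, and let $V=B^c$. By Lemma \ref{lem:den}, on $\calA$,
\[
\frac{f_\sg(\bfX)}{Z}\le m^{Kd|B|}\,\frac{f_\sg(\bfX_V)}{Z_V}\,\frac{f_\sg(\bfX_B\mid\bfX_V)}{f_{\sg_0}(\bfX_B\mid\bfX_V)} .
\]
The last denominator cancels when we take the $\bbP_0$-expectation given $\bfX_V$. Apply Lemma \ref{lem:num} to the integral over $\bfX_B$ and the entries meeting $B$. Then apply Lemma \ref{lem:local} to the integral over $\sg_{VV}$. Since $nh_l\ge d\log m$, this gives
\begin{equation}\label{onescale}
\bbE_0\Big[I_\calA\int_{\{B_l(\sg)=B\}}e^{c_*n\calE(\sg)}\,\pi_r(d\sg\mid\bfX)\Big]\le2\exp(K_2nh_l|B|),
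\end{equation}
where $K_2$ does not depend on $L$.

Now fix $L$ with $L\ge4(K_2+2)/c_*$ and $2^L>16/c_*$. By \eqref{scales}, every $\sg$ has a scale $l$ at which $(K_2+2)h_l|B_l(\sg)|\le c_*\calE(\sg)/2$. Consequently
\[
e^{c_*n\calE(\sg)/2}\le\sum_{l=1}^L\sum_{B\subseteq[p]}I\{B_l(\sg)=B\}\exp\{c_*n\calE(\sg)-(K_2+2)nh_l|B|\},
\]
and \eqref{onescale} yields
\[
\bbE_0\Big[I_\calA\int e^{c_*n\calE(\sg)/2}\,\pi_r(d\sg\mid\bfX)\Big]\le2L\sum_Bm^{-2|B|}\le4L .
\]
By Markov's inequality, the set $\mathcal B=\{\calE(\sg)>16\delta^2/c_*\}$ satisfies $\bbE_0[I_\calA\,\pi_r(\mathcal B\mid\bfX)]\le4Lm^{-8}$.

Outside $\mathcal B$ we have $\calE(\sg)<h_L$, so $\Phi=I_p$ by \eqref{scales}. Hence $\|\Delta^\sharp\|_F\le K\delta$ and $D_j(\sg)\le Kd$ for all $j$. Each column of $\Delta^\sharp$ then has at most $Kd$ nonzero entries. Together with \eqref{smallpart}, this gives $\|\Delta\|_{\max}\le K\delta$ and $\|\Delta\|_1\le Kd\delta$, which proves the first assertion.

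For the posterior mean, we bound $\bbE_0[I_\calA\int_{\mathcal B}\|\Delta\|_1\,\pi_r(d\sg\mid\bfX)]$. Let $\bar\sigma=\max_j\sigma_{jj}$, so that $\|\Delta\|_1\le p\bar\sigma+M$. The region $\bar\sigma\le m^4$ contributes at most $8Lm^{-3}$. For the rest, Lemma \ref{lem:den} with $B=[p]$ gives $Z\ge e^{-m^2}f_{\sg_0}(\bfX)$ on $\calA$. Summing over the at most $2^{p^2}$ values of $\hat G$, we bound this contribution by
\[
e^{m^2}2^{p^2}\,\bbE\{2p\bar\sigma I(\bar\sigma>m^4)\}\le m^{-3},
\]
where the expectation is under the exponential priors. By Markov's inequality, the integral over $\mathcal B$ is at most $\delta$ with probability at least $1-Km^{-2}$. Convexity of norms completes the proof. \done

\noindent{\bf Proof of Theorem \ref{thm:bvm}}. We work on $\calA$. For large $K'$, the set $G_0$ is the support of $\sg_0$, and $G_0\subseteq\hat G$. Moreover, every $\sg\in\calK$ has $|\sigma_e|\ge\delta$ on $G_0$.

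(i) Repeat the proof of Lemma \ref{lem:local} with $V=[p]$, for $\sg\in\calK$ only, and with $k_1$ replaced by $k_2$. Steps 1 and 2 are unchanged. In Step 3, an off-diagonal pair in $F_1$ now has $|\sigma_e|>\eta$, so it contributes exactly as a pair in $F_2$ does. A diagonal pair costs only the factor $m^{21}$ by Lemma \ref{lem:hs}. Thus \eqref{plan} still holds.

Since $Z\ge Z_{[p]}$, the matrices in $\calK$ with a nonempty optimal plan have posterior mass at most $(1+3m^{-6})^{p^2}-1\le m^{-2}$. If the optimal plan is empty, then $\sg'=\sg$. In that case \eqref{stable} with $H=G_0\cup N(\sg)$ and \eqref{grad} give
\[
\|\Delta\|_{\max}\le M(2M\sqrt{k_2}\,\delta+\eta)<(2M^2\sqrt{k_2}+1)\delta .
\]
By \eqref{large}, $N(\sg)$ is then empty. This proves (i).

(ii) Write $v=v_{jk}\in[M^{-2},2M^2]$ and $\Psi=\calJ^{-1}E_{jk}$. By \eqref{stable}, $\calJ^{-1}$ has norm at most $M$ with respect to $\|\cdot\|_{\max}$. Hence $\|\hat\sg-\sg_0\|_{\max}\le C\delta$, and by self-adjointness
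\[
|\Psi|_1=\ip{E_{jk}}{\calJ^{-1}{\rm sign}(\Psi)}\le M .
\]

Parametrize each line $t\mapsto\sg+t\Psi$ by $z=(n/v)^{1/2}(\sigma_{jk}-\hat\sigma_{jk})$. Since $\Psi_{jk}=v/2$, we have $dz/dt=(nv)^{1/2}/2$. On $\calK$, $|z|\le z_n:=K\sqrt{\log m}$ for some $K\ge1$. Let $\mathcal T$ be the union of the segments $\{|z|\le z_n\}$ of those lines that meet $\calK\cap\{N(\sg)=\emptyset\}$. By Theorem \ref{thm:rate} and (i), the expected posterior mass outside $\mathcal T$ is at most $Km^{-2}$.

On $\mathcal T$ we have $\|\Delta\|_{\max}\le K\delta$ and $\|\Delta\|_1\le Kd\delta$, with $K$ independent of $K'$. So $\mathcal T\subset\calU(\epsilon)$, and $|\sigma_e|\ge\delta$ on $G_0$ if $K'$ is large. With $W=\sg^{-1}$, the derivative of the log-likelihood in the direction $\Psi$ is
\begin{align*}
-\frac n2\ip{\Psi}{W(\sg-S)W}
&=-\frac n2\ip{\Psi}{\Omega_0(P_{G_0}\sg-S)\Omega_0}+O(nd\delta^2)\\
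&=-\frac n2(\sigma_{jk}-\hat\sigma_{jk})+O(nd\delta^2).
\end{align*}
Here we used $\|W-\Omega_0\|_1\le Kd\delta$, $\|\sg-S\|_{\max}\le K\delta$ and $\|P_{G_0^c}\sg\|_{\max}\le\eta$. By Lemma \ref{lem:hs}, the derivative of the log prior is $O(1/\delta)$.

Therefore, on each segment, the conditional posterior density of $z$ is proportional to $\exp\{-z^2/2+\zeta(z)\}$, where
\[
|\zeta(z)|\le\varepsilon_n|z|,\qquad\varepsilon_n=K\{d\log m/\sqrt n+(\log m)^{-1/2}\}.
\]
Such a density is within $C(\varepsilon_n+e^{-z_n^2/2})$ of $N(0,1)$ in total variation. Averaging over the segments proves (ii).

(iii) We have $\hat\sigma_{jk}-\sigma_{0,jk}=\ip{\Omega_0\Psi\Omega_0}{\Xi}$. This is an average of $n$ independent centered Gaussian quadratic forms, each with variance $2\ip{\Psi}{\calJ\Psi}=v$ and fourth moment at most $15v^2$. By the Berry--Esseen theorem, $(n/v)^{1/2}(\hat\sigma_{jk}-\sigma_{0,jk})$ converges to $N(0,1)$ uniformly. Combining this with (ii) gives the coverage. \done

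\noindent{\bf Proof of Theorem \ref{thm:comp}}. On $\calA$ we have $\hat G=G_0$ and $\calK\cap\bbS_{G_0}\subseteq\mathcal Q$, which gives the first claim. For $\sg\in\mathcal Q$, we have $\|\Delta\|_{\max}\le K\delta$ and $\|\Delta\|_1\le Kd\delta$. Thus $\sg\in\calU(\epsilon)$, and $|\sigma_e|\ge\delta$ on $G_0$.

The second derivative of $-\log f_\sg$ in a direction $A\in\bbS_{G_0}$ is
\[
\frac n2\tr(WAWA)-n\ip{AWA}{W(\sg-S)W},\qquad W=\sg^{-1}.
\]
The first term lies between $cn\|A\|_F^2$ and $Cn\|A\|_F^2$. The second is at most $Knd\delta\|A\|_F^2$ in absolute value, because
\[
|AWA|_1\le\sum_{j,k}|W_{jk}||A_j|_1|A_k|_1\le Cd\|A\|_F^2 .
\]
By Lemma \ref{lem:hs}, the log prior contributes at most $C\delta^{-2}\|A\|_F^2=Cn\|A\|_F^2/\log m$ in absolute value. For small $c_0$, the first term dominates the other two. \done

\section*{Appendix B. Bounds for the integrated likelihood}

In this appendix, none of the constants $C,c,K$ depends on $L$. Put
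\[
\calL_V(\sg)=\log\det\sg+\tr(\sg^{-1}S_{VV}),
\]
so that $f_\sg(\bfX_V)\propto\exp\{-n\calL_V(\sg)/2\}$. Its gradient is $W(\sg-S_{VV})W$, where $W=\sg^{-1}$. In the first two lemmas, all matrices are indexed by $V$, $\Omega=(\sg_{0,VV})^{-1}$ and $Q(\Delta)=\ip{\Delta}{\Omega\Delta\Omega}/2$.

\begin{lemma}\label{lem:taylor}
Let $\bfX_V$ be admissible and $\gamma\le1/(4M)$. For $\sg,\sg'\in\calR_V$ and $A=\sg-\sg'$,
\[
\calL_V(\sg)-\calL_V(\sg')\ge Q(\Delta)-Q(\Delta')-C\big(\delta+\|\Delta'\|_1\|\Delta'\|_{\max}\big)|A|_1-C\gamma\|A\|_F^2 .
\]
\end{lemma}

\noindent{\bf Proof}. The gradient of $\calL_V-Q$ is $R(\Delta)-W\Xi_{VV}W$, where $R(\Delta)=W\Delta W-\Omega\Delta\Omega$. On $\calR_V$, we have $\|W\Xi_{VV}W\|_{\max}\le C\delta$ and $\|W-\Omega\|_1\le C\|\Delta\|_1$. The latter gives $\|R(\Delta')\|_{\max}\le C\|\Delta'\|_1\|\Delta'\|_{\max}$. The derivative of $R$ in the direction $A$ is
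\[
WAW-\Omega A\Omega-WAW\Delta W-W\Delta WAW,
\]
whose Frobenius norm is at most $C\gamma\|A\|_F$. Integrate along the segment from $\sg'$ to $\sg$. \done

\begin{lemma}\label{lem:local}
There exist $\gamma\le1/(4M)$ and $b_0\ge25$, depending only on $M$, and $K_1\ge M$, depending only on $(M,a)$, such that for every $V$, every admissible $\bfX_V$ and every $0<c_*\le c$,
\[
\int_{\calR_V}e^{c_*n\calE_V(\sg)}f_\sg(\bfX_V)\,\pi_V(d\sg)\le2Z_V .
\]
\end{lemma}

\noindent{\bf Proof}. Let $\sg\in\calR_V$ be supported on the retained pairs, and write $N=N(\sg)$. Let $G$ be the set of retained pairs of $G_0$ in $V$.

A \emph{plan} is a triple of disjoint sets $F_1\subseteq G$ and $F_2,F_3\subseteq N$. Write $F$ for their union. The plan defines a matrix $\sg'$ that equals $\sg$ off $F$, vanishes on $F_3$, and minimizes $Q(\Delta')$ over the entries in $F_1\cup F_2$. Thus $\sg'$ depends only on the plan and on the entries of $\sg$ off $F$. The \emph{optimal plan} of $\sg$ minimizes
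\begin{equation}\label{objective}
Q(\Delta')+\delta^2(k_1|F_1|+k_2|F_2|-k_3|F_3|),
\end{equation}
with ties broken in a fixed order. The constants satisfy $k_1,k_3\ge k_2\ge1$ and are chosen below. Only $k_1$ depends on $a$.

\emph{Step 1: the optimal plan gives an accurate matrix.} Let $g=\Omega\Delta'\Omega$. Optimizing one further entry $e$ lowers $Q$ by at least $g_e^2/(4M^2)$. Compare the optimal plan with the plans that put $e$ into $F_1$ or $F_2$. We obtain $g_e=0$ on $F_1\cup F_2$, and
\begin{equation}\label{grad}
|g_e|\le2M\delta\times
\begin{cases}
\sqrt{k_1},&e\in G,\\
\sqrt{k_2},&e\in N\setminus F_3,\\
\sqrt{k_2+k_3},&e\in F_3 .
\end{cases}
\end{equation}
Moving $e\in N\setminus F_3$ into $F_3$ lowers the penalty by at least $k_3\delta^2$. It raises $Q$ by at most
\[
2|g_e||\sigma'_e|+M^2(\sigma'_e)^2\le4k_2\delta^2+2M^2(\sigma'_e)^2 .
\]
Hence $2M^2(\sigma'_e)^2\ge(k_3-4k_2)\delta^2$. By \eqref{offG}, we can choose $k_3$ in terms of $M$ and $k_2$ so that
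\begin{equation}\label{large}
|\Delta'_e|\ge(2M^2\sqrt{k_2}+1)\delta,\qquad e\in N\setminus F_3 .
\end{equation}

Let $H=G\cup(N\setminus F_3)$, and let $D'$ be the maximum degree of $N\setminus F_3$. Off $H$, the entries of $\sg'$ are at most $\eta$ in absolute value. The corresponding pairs are either discarded pairs of $G_0$ or pairs outside $G_0$. Thus $\|P_{H^c}\Delta'\|_{\max}\le K\delta$ and $\|P_{H^c}\Delta'\|_1\le Kd\delta$. Now \eqref{stable}, \eqref{grad} and \eqref{large} give $\|\Delta'\|_{\max}\le K\delta$ and
\[
(2M^2\sqrt{k_2}+1)\delta D'\le\|\Delta'\|_1\le Kd\delta+2M^2\sqrt{k_2}\,\delta D' .
\]
So, for a suitable $K_1\ge M$,
\begin{equation}\label{repaired}
\|\Delta'\|_{\max}\le(K_1-1)\delta,\qquad\|\Delta'\|_1\le(K_1-1)d\delta,\qquad D'\le K_1d .
\end{equation}

\emph{Step 2: the gain in likelihood.} Let $A=\sg-\sg'$. Comparison with the empty plan in \eqref{objective} gives
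\[
Q(\Delta)-Q(\Delta')\ge\delta^2(k_1|F_1|+k_2|F_2|-k_3|F_3|).
\]
Since $A$ is supported on $F$ and $g$ vanishes on $F_1\cup F_2$, \eqref{grad} also gives
\[
Q(\Delta)-Q(\Delta')=Q(A)+\ip{P_{F_3}g}{A}\ge\frac{\|A\|_F^2}{4M^2}-Ck_3\delta^2|F_3| .
\]
Average these two bounds and apply Lemma \ref{lem:taylor}. Here $\sg'\in\calR_V$ and $\|\Delta'\|_1\|\Delta'\|_{\max}\le\delta$ for small $c_0$, and $|A|_1\le(2|F|)^{1/2}\|A\|_F$. Choosing $\gamma$ small in terms of $M$, we find $c_1=c_1(M)>0$ such that
\begin{equation}\label{gain}
e^{c_1n\|A\|_F^2}f_\sg(\bfX_V)\le f_{\sg'}(\bfX_V)\,m^{-k_1|F_1|/4-k_2|F_2|/4+Ck_3|F_3|+C|F|}.
\end{equation}
The constant $C$ does not depend on $k_1,k_2,k_3$.

\emph{Step 3: summation over plans.} Fix a triple $(F_1,F_2,F_3)$ and the entries off $F$, and suppose that they arise from the optimal plan of some $\sg\in\calR_V$. This fixes $\sg'$. By Lemma \ref{lem:hs}, the values on $F$ that lead to this optimal plan have prior mass at most $m^{(20-b)(|F_2|+|F_3|)}$.

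For comparison, let the entries on $F$ range within $\eta$ of those of $\sg'$. By \eqref{repaired}, the resulting matrices lie in $\calK_V$. Their likelihood is at least $e^{-|F|}f_{\sg'}(\bfX_V)$, since the gradient of $\calL_V$ has entries at most $K\delta$ on $\calK_V$. Their prior mass is at least $m^{-(21+b)(|F_1|+|F_2|)}2^{-|F_3|}$. Here we used that $b\ge b_0$ whenever $F_3\ne\emptyset$.

Together with \eqref{gain}, this bounds the ratio of the two integrals over the entries on $F$ by
\[
m^{-(k_1/4-b-C)|F_1|-(k_2/4-C)|F_2|-(b_0-Ck_3)|F_3|}.
\]
Choose $k_2$, then $k_3$ as in Step 1, then $b_0$, and finally $k_1$, so that all three coefficients are at least $6$ for every $b\le a$. Integrating over the entries off $F$ gives
\begin{equation}\label{plan}
\int_{\calR_V}I\{\text{the optimal plan is }(F_1,F_2,F_3)\}\,e^{c_1n\|A\|_F^2}f_\sg(\bfX_V)\,\pi_V(d\sg)\le m^{-6|F|}Z_V .
\end{equation}
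By \eqref{repaired}, $\calE_V(\sg)\le4\|A\|_F^2+2\delta^2|F_3|$. For $c_*\le\min(c_1/4,1)$, summing \eqref{plan} over all triples therefore gives the bound $(1+3m^{-4})^{p^2}Z_V\le2Z_V$. \done

\begin{lemma}\label{lem:den}
On $\calA$, for every $B\subseteq[p]$ and $V=B^c$,
\[
Z\ge m^{-Kd|B|}f_{\sg_0}(\bfX_B\mid\bfX_V)\,Z_V>0 .
\]
\end{lemma}

\noindent{\bf Proof}. The set $\calK_V$ contains all matrices whose entries are within $\eta$ of those of $P_{G_0\cap\hat G}\sg_0$ on $V$, if $K_1$ is taken large enough. Hence $Z_V>0$.

Restrict the integral defining $Z$ to $\sg_{VV}\in\calK_V$, with the entries meeting $B$ within $\eta$ of those of $P_{G_0\cap\hat G}\sg_0$. By Lemma \ref{lem:hs}, the latter requirement has prior probability at least
\[
m^{-(21+a)2Md|B|}(1-m^{20-b_0})^{p|B|}\ge m^{-Kd|B|}.
\]
Each such $\sg$ satisfies $\|\Delta\|_{\max}\le K\delta$ and $\|\Delta\|_1\le Kd\delta\le\gamma$, so it belongs to $\calU(\epsilon)$.

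For $0\le t\le1$, put $\sg_t=\sg_0+t\Delta$ and $W=\sg_t^{-1}$. Let $W'$ be $(\sg_{t,VV})^{-1}$ padded with zeros. The columns of $I_p-W'\sg_t$ indexed by $V$ vanish. Therefore $U=W-W'=(I_p-W'\sg_t)W$ satisfies $|U|_1\le C|B|$. With $R=\sg_t-S$,
\begin{align*}
\Big|\frac{d}{dt}\log f_{\sg_t}(\bfX_B\mid\bfX_V)\Big|
&=\frac n2\big|\ip{\Delta}{URW+W'RU}\big|\\
&\le Cn|B|\,\|\Delta\|_1\|R\|_{\max}\le Kd|B|\log m .
\end{align*}
Integration over $t$ completes the proof. \done

\begin{lemma}\label{lem:test}
Let $\sg$ be positive definite, $B=B_l(\sg)$ and $V=B^c$. Then $\sg_{VV}\in\calR_V$. Moreover, for every admissible $\bfX_V$ and every $0<c_*\le c$,
\[
e^{c_*n\calE(\sg)}\,\bbP_\sg\big(\|S-\sg_0\|_{\max}\le6M\delta\mid\bfX_V\big)
\le m^{2N_B(\sg)}\exp\{c_*n\calE_V(\sg_{VV})+Knh_l|B|\}.
\]
\end{lemma}

\noindent{\bf Proof}. Write $h=h_l$, $N_B=N_B(\sg)$, $\tilde\sg=\Phi\sg\Phi$ and $\tilde\Delta=\Phi\Delta\Phi$. The columns of $\tilde\Delta$ outside $J$ vanish, and $D_j(\sg)\le(K_1+2^L)d$ for $j\in J$. Thus each column of $T$ has at most $K2^Ld$ nonzero entries and squared length at most $h_L$. By \eqref{smallpart}, and since $c_0$ is chosen after $L$,
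\[
\|\tilde\Delta\|_1\le K2^Ld\delta\le\gamma,\qquad\|\tilde\sg\|_1\le2M .
\]
By \eqref{scales}, $\phi_j=1$ on $V$, so $\sg_{VV}\in\calR_V$. For $j\in V$, we have $|T_j|_2^2+x_j<h$. Then \eqref{smallpart} and $h\ge d\delta^2$ give
\begin{equation}\label{cols}
|\tilde\Delta_j|_2^2\le h+K\delta^2\{d+D_j(\sg)\}\le Kh,\qquad j\in V .
\end{equation}

Let $A$ be the part of $T$ on the pairs meeting $B$, and let $t=\|A\|_F$. Then $\ip{A}{\tilde\Delta}=t^2$, $\|A\|\le\gamma$ and $|A|_1\le t(4Md|B|+2N_B)^{1/2}$. Also
\begin{equation}\label{split}
\calE(\sg)\le\calE_V(\sg_{VV})+t^2+2\delta^2N_B .
\end{equation}

We use the test statistic $Y=\ip{A}{\Phi S\Phi}$. Put $\Gamma=\sg_{VV}^{-1}\tilde\sg_{V,[p]}$, so that $\|\Gamma\|_1\le C$. Under $\bbP_\sg$ and given $\bfX_V$, the vectors $\Phi X_i$ are independent and Gaussian. Their means are $\mu_i=\Gamma^TX_{i,V}$, and their covariance is $\tilde\sg-\Gamma^T\sg_{VV}\Gamma\preceq2MI_p$. Hence
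\[
\bbE_\sg(Y\mid\bfX_V)=\ip{A}{\Phi\sg_0\Phi}+t^2+\ip{A}{\Gamma^T\Xi_{VV}\Gamma}-\ip{A}{\Gamma^T\Delta_{VV}\Gamma}.
\]
The third term is at most $C\delta|A|_1$ in absolute value. By \eqref{cols}, each column of $\Gamma^T\Delta_{VV}\Gamma$ has squared length at most $Kh$. Since $A$ is supported on pairs meeting $B$, the fourth term is at most $t(Kh|B|)^{1/2}$ in absolute value.

On the event in the lemma, $Y\le\ip{A}{\Phi\sg_0\Phi}+C\delta|A|_1$. That event therefore implies
\begin{equation}\label{deviation}
\bbE_\sg(Y\mid\bfX_V)-Y\ge t^2/2-Kh|B|-C\delta^2N_B .
\end{equation}

For a standard normal $\xi$ and $|\lambda|\le1/4$,
\[
\log\bbE\, e^{-\lambda(\xi^2-1)-2\beta\xi}=\lambda-\tfrac12\log(1+2\lambda)+\frac{2\beta^2}{1+2\lambda}\le4(\lambda^2+\beta^2).
\]
Diagonalizing the quadratic form $Y$, we obtain, for $0<s\le1/2$,
\[
\log\bbE_\sg\big[e^{ns\{\bbE_\sg(Y\mid\bfX_V)-Y\}}\mid\bfX_V\big]\le Cs^2\Big(nt^2+\sum_i|A\mu_i|_2^2\Big).
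\]
Furthermore,
\[
\sum_i|A\mu_i|_2^2=n\sum_j(\Gamma A_j)^TS_{VV}(\Gamma A_j)\le Cn\sum_j\big(|A_j|_2^2+\delta|A_j|_1^2\big)\le Cnt^2,
\]
because $|A_j|_1^2\le K2^Ld|A_j|_2^2$ and $K2^Ld\delta\le1$. Take $s$ to be a small constant depending only on $M$. Chernoff's bound then shows that \eqref{deviation} has conditional probability at most $m^{N_B}\exp(-cnt^2+Knh|B|)$. The lemma follows from \eqref{split}. \done

The next lemma accounts for the dependence of the prior on $\bfX_B$. Let $\pi_B^{\bfX}$ be the law, under $\pi_r^u$, of the entries on pairs meeting $B$.

\begin{lemma}\label{lem:num}
Fix $l$, $B$, $V=B^c$, an admissible $\bfX_V$ and $\sg_{VV}$. Let $c_*\le1/2$ be as in Lemma \ref{lem:test}. Then
\begin{multline*}
\iint I\{\bfX\in\calA,\ \sg\succ0,\ B_l(\sg)=B\}\,e^{c_*n\calE(\sg)}f_\sg(\bfX_B\mid\bfX_V)\,\pi_B^{\bfX}(d\sg)\,d\bfX_B\\
\le I(\sg_{VV}\in\calR_V)\exp\{c_*n\calE_V(\sg_{VV})+Knh_l|B|\}.
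\end{multline*}
\end{lemma}

\noindent{\bf Proof}. By Lemma \ref{lem:test}, the left side vanishes unless $\sg_{VV}\in\calR_V$. If $B=\emptyset$, there is no integration and $\calE=\calE_V$. Assume that $B\ne\emptyset$.

Let $\theta$ have independent entries on the pairs meeting $B$, exponential on the diagonal and horseshoe elsewhere. If $b<b_0$, set $\theta_e=0$ for $e\notin G_0$. Let $\hat G_B$ be the set of retained pairs meeting $B$. On $\calA$, $\pi_B^{\bfX}$ is the law of $P_{\hat G_B}\theta$.

For a possible value $H$ of $\hat G_B$, let $\sg^H$ be the matrix formed from $\sg_{VV}$ and $P_H\theta$. Call $H$ \emph{relevant} if $\sg^H\succ0$ and $B_l(\sg^H)=B$. The left side equals
\begin{equation}\label{patterns}
\bbE_\theta\sum_{H\text{ relevant}}e^{c_*n\calE(\sg^H)}\,\bbP_{\sg^H}(\calA,\ \hat G_B=H\mid\bfX_V).
\end{equation}
We realize all these conditional laws with a single $n\times|B|$ standard Gaussian matrix $\mathbf Y$, by setting
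\[
\bfX_B^H=\bfX_V\sg_{VV}^{-1}\sg^H_{VB}+\mathbf Y(\Lambda^H)^{1/2},\qquad
\Lambda^H=\sg^H_{BB}-\sg^H_{BV}\sg_{VV}^{-1}\sg^H_{VB},
\]
and $\bfX^H=(\bfX_V,\bfX_B^H)$.

First consider the event that $\max_j\theta_{jj}>m^4$ or $\|\mathbf Y\|_F>m^2$. Its probability is at most $pe^{-m^4/2}+2^{np/2}e^{-m^4/4}$. There are at most $2^{p^2}$ sets $H$. By \eqref{split} and $t^2\le ph_L\le p$, each relevant $H$ satisfies $c_*n\calE(\sg^H)\le c_*n\calE_V(\sg_{VV})+m^3$. This event therefore contributes at most $e^{c_*n\calE_V(\sg_{VV})}$ to \eqref{patterns}. We exclude it from now on.

Group the relevant sets $H$ into classes according to $H\cap\{G_0\cup N(\theta)\}$. There are at most $2^{2Md|B|+N_B(\theta)}$ classes, and $\calE(\sg^H)$ is constant on each. For $H,H'$ in one class, $\|\sg^H-\sg^{H'}\|\le p\eta\le m^{-19}$. Positive definiteness gives $\|\sg^H_{VB}\|\le Cm^3$, and hence $\|\Lambda^H-\Lambda^{H'}\|\le Cm^{-16}$. For positive semidefinite matrices, $\|\Lambda^{1/2}-\Lambda'^{1/2}\|\le\|\Lambda-\Lambda'\|^{1/2}$ \citep[Theorem X.1.1]{bhatia1997}. Since $\|\bfX_V\|_F\le Cm$, it follows that
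\[
\|\bfX^H-\bfX^{H'}\|_F\le Cm^{-6}.
\]

Suppose that $\bfX^H\in\calA$. Its columns have lengths of order $\sqrt n$. So the sample covariances and correlations of $\bfX^{H'}$ differ from those of $\bfX^H$ by at most $Cm^{-6}<m^{-5}$. By the definition of $\calA$, the two data matrices have the same screening result, and $\bfX^{H'}$ satisfies $\|S-\sg_0\|_{\max}\le6M\delta$.

Thus, within a class, the events $\{\bfX^H\in\calA,\ \hat G_B(\bfX^H)=H\}$ are disjoint. For any fixed member $H'$ of the class, all of them imply the event of Lemma \ref{lem:test} for $\bfX^{H'}$. Applying that lemma once per class, we bound the remaining part of \eqref{patterns} by
\[
\exp\{c_*n\calE_V(\sg_{VV})+Knh_l|B|\}\;2^{2Md|B|}\;\bbE_\theta(2m^2)^{N_B(\theta)} .
\]
The last expectation is at most $(1+2m^{22-b_0})^{p^2}\le2$. Since $nh_l|B|\ge d|B|\log m\ge\log m$, the remaining factors can be absorbed into $K$. \done

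\section*{Appendix C. Auxiliary results}

\begin{lemma}\label{lem:event}
$\bbP_0(\calA^c)\le4m^{-2}$.
\end{lemma}

\noindent{\bf Proof}. For independent standard normal $\xi_i$ and real $\lambda_i$,
\[
\bbP\Big\{\Big|\sum_i\lambda_i(\xi_i^2-1)\Big|>2|\lambda|_2\sqrt x+2|\lambda|_\infty x\Big\}\le2e^{-x};
\]
see \citet[Example 2.12]{blm2013}. The standardized entry $\Xi_{jk}/(\sigma_{0,jj}\sigma_{0,kk})^{1/2}$ has this form, with $|\lambda|_2^2\le1/n$ and $|\lambda|_\infty\le1/n$. Taking $x=4\log m$, we see that the first requirement in $\calA$ fails with probability at most $2m^{-2}$.

For the second, condition on column $j$ of $\bfX$ and regress column $k$ on it. Then $\hat\rho_{jk}/(1-\hat\rho_{jk}^2)^{1/2}$ is distributed as $(\beta+\xi)/\chi_{n-1}$, where $\beta$ is a constant and $\xi\sim N(0,1)$ is independent of $\chi_{n-1}$. Its density is at most $\{n/(2\pi)\}^{1/2}$. Hence the density of $\hat\rho_{jk}$ is at most $\sqrt n$ on $[-1/2,1/2]$. The second requirement therefore fails with probability at most $2p^2\sqrt n\,m^{-5}\le2m^{-2}$. \done

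\begin{lemma}\label{lem:hs}
Let $\theta$ have the horseshoe density $p_\tau$ with $\tau=m^{-b}\le1$. For large $m$ and $|x_0|\le2M$,
\[
\bbP(|\theta|>\eta)\le m^{20-b},\qquad\bbP(|\theta-x_0|\le\eta)\ge m^{-21-b}.
\]
Moreover, $|(\log p_\tau)'(x)|\le2/|x|$ and $|(\log p_\tau)''(x)|\le10/x^2$ for $x\ne0$. The exponential prior gives mass at least $m^{-21}$ to $[x_0-\eta,x_0+\eta]$ for $0\le x_0\le2M$.
\end{lemma}

\noindent{\bf Proof}. Integrating out the local scale gives $p_\tau(x)=(2\pi^3)^{-1/2}\tau^{-1}g(z)$, where
\[
z=\frac{x^2}{2\tau^2},\qquad g(z)=\int_0^\infty\frac{e^{-zu}}{1+u}\,du=\int_0^\infty\frac{e^{-w}}{z+w}\,dw .
\]
We have $1/(1+z)\le g(z)\le1/z$, the lower bound by Jensen's inequality. The two probability bounds follow.

The density proportional to $e^{-zu}/(1+u)$ is stochastically smaller than the exponential density with rate $z$. Its mean is $-(\log g)'$ and its variance is $(\log g)''$, so these are at most $1/z$ and $2/z^2$. The chain rule gives the derivative bounds. The last claim is immediate. \done

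\noindent{\bf Proof of Proposition \ref{prop:stable}}. (i) For the identity, \eqref{stable} is the triangle inequality. Let $t=\|\sg_1-\sg_0\|_1$ and $\Omega_1=(\sg_{1,VV})^{-1}$. The Neumann series gives $\|\Omega_1\|_1\le2M$ and $\|\Omega_1-\Omega\|_1\le2M^2t$. Hence
\[
M\|\Omega_1\Delta\Omega_1-\Omega\Delta\Omega\|_\star\le6M^4t\|\Delta\|_\star\le\|\Delta\|_\star/2,
\]
and this term can be absorbed into the left side of \eqref{stable}.

(ii) Here constants depend only on $\kappa$ and $\alpha$. We use the conjugation argument of \cite{ct1973}; see also \cite{jaffard1990}. Let $\omega\ge1$ be a symmetric weight on a finite index set, with $\omega(x,x)=1$ and $\omega(x,y)\le\omega(x,z)\omega(z,y)$. Let $A\succeq\lambda I$ be symmetric, with $\lambda>0$. Then
\begin{equation}\label{ct}
\max_x\sum_z|A_{xz}|\{\omega(x,z)-1\}\le\frac\lambda2
\quad\Longrightarrow\quad|(A^{-1})_{xy}|\le\frac{2}{\lambda\,\omega(x,y)} .
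\end{equation}
Indeed, let $U={\rm diag}\{\omega(\cdot,y)\}$. The hypothesis gives $\|UAU^{-1}-A\|_1\le\lambda/2$, so $\|UA^{-1}U^{-1}\|\le2/\lambda$. Taking the $(x,y)$ entry proves \eqref{ct}.

Apply \eqref{ct} to $\sg_{0,VV}$ with $\omega=(1+t\varrho)^{2\alpha+2}$. By convexity in $t\in[0,1]$, we have $\omega-1\le t(1+\varrho)^{2\alpha+2}$. The hypothesis thus holds for a small constant $t$, and
\[
|\Omega_{jk}|\le CR_{jk}^2,\qquad R_{jk}=\{1+\varrho(j,k)\}^{-\alpha-1}.
\]
Summing over dyadic shells gives $\|R\|_1\le C$. In particular, $\|\Omega\|_1\le C$.

Next, let $\calJ_H$ be the principal submatrix of $\Omega\otimes\Omega$ indexed by the ordered versions of the pairs in $H$. Then $\calJ_H\succeq\kappa^{-2}I$. Use the weight
\[
\omega\{(j,k),(j',k')\}=\{1+t\varrho(j,j')\}^{\alpha+1}\{1+t\varrho(k,k')\}^{\alpha+1}.
\]
Again by convexity, $\omega-1\le t/(R_{jj'}R_{kk'})$, so \eqref{ct} applies for a small constant $t$. The entries of $\calJ_H^{-1}$ are therefore at most $CR_{jj'}R_{kk'}$ in absolute value. Hence $\calJ_H^{-1}$ is bounded with respect to both $\|\cdot\|_{\max}$ and $\|\cdot\|_1$. Finally,
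\[
P_H\Delta=\calJ_H^{-1}P_H\{\Omega\Delta\Omega-\Omega(P_{H^c}\Delta)\Omega\},
\]
which proves \eqref{stable}. \done

\end{document}
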